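# Fréchet inequalities for equal-width histograms via linear programs of almost linear size in the number of risks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fréchet inequalities bound the expected loss of a sum of $d$ risks whose dependence is unknown. Suppose that each risk is described by a histogram with $b$ break points, and that all histograms share one bin width. Van Parys, Goulart and Embrechts reduced the sharp bound to a linear program with $\mathcal O(d^3b^2)$ constraints. The smallest exact programs known to us for general $b$ have size $\mathcal O(d^2b^2)$. We show that quadratic growth in $d$ is avoidable. For every bounded loss, the sharp bound is the value of an explicit linear program of size $d^{1+o(1)}b^4$. The construction folds each epi-addition recursively along residue classes. We also give randomized programs that are exact with high probability and retain the factor $b^2$. Their size is $\tilde{\mathcal O}(d^{3/2}b^2)$ for bounded losses and $\tilde{\mathcal O}(db^2)$ for tail probabilities.

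## 1 Introduction

An insurer or a bank usually knows much more about its individual risks $X_1,\dots,X_d$ than about the way they interact. The expected loss of the aggregate position $S_d:=\sum_{i=1}^d X_i$ is then not determined by the available information. Its largest possible value is the Fréchet bound

$$F(\ell,\mathcal M):=\sup_{\mathbb P\in\mathcal M}\int \ell(S_d)\,\mathrm d\mathbb P, \tag{P}$$

where $\ell$ is a loss function and $\mathcal M$ collects the joint distributions compatible with that information.

We study the histogram model of Van Parys, Goulart and Embrechts (2016). Fix $d\ge2$, $b\ge1$, a bin width $\Delta>0$ and origins $o_1,\dots,o_d\in\mathbb R$. The range of $X_i$ is divided into the cells

$$C_{i,0}=(-\infty,o_i],\qquad C_{i,j}=(o_i+(j-1)\Delta,\;o_i+j\Delta]\quad(0<j<b),\qquad C_{i,b}=(o_i+(b-1)\Delta,\infty).$$

Given probability vectors $q_i=(q_{i,0},\dots,q_{i,b})$, the marginal model is

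$$\mathcal M_{\mathcal H}:=\{\mathbb P\mid \mathbb P(X_i\in C_{i,j})=q_{i,j}\ \text{ for all } i,j\}.$$

The data grow linearly with the number of risks, whereas the known exact reformulations grow at least quadratically. This paper closes that gap in $d$ up to a factor $d^{o(1)}$.

### 1.1 Background

For marginals with arbitrary finite supports, computing sharp tail bounds is NP-hard (Kreinovich and Ferson, 2006). The rearrangement method of Puccetti and Rüschendorf (2012) is fast but has no optimality guarantee. The convolution bounds of Blanchet et al. (2020) are sharp under additional conditions on the marginals.

A common bin width makes the problem tractable. Van Parys et al. (2016, Theorems 1 and 3) write the dual of (P) as a chain of epi-additions. They obtain a linear program for which they count $\mathcal O(d^2b)$ variables and $\mathcal O(d^3b^2)$ constraints. For marginals on $\{0,\dots,b\}$, Padmanabhan et al. (2022) give a program of size $\mathcal O(d^2b^2)$ for tail probabilities, and extend their approach to weighted sums of such probabilities. This is the best size that we know of for general $b$. Both formulations encode a dynamic program, in the manner of Martin et al. (1990), and both keep a state for every value of every partial sum. Altschuler and Boix-Adserà (2023) develop general oracle-based algorithms for multimarginal transport, which do not pass through a small program.

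Bernoulli marginals are special. Their sums are governed by majorization, which has near-linear descriptions through the sorting networks of Goemans (2015). The underlying reason is that every function on $\{0,1\}$ is convex. For $b\ge2$ the dual functions need not be convex, and divisibility starts to matter.

We borrow several ideas from integer programming:

- Relaxing an equation to a congruence goes back to Gomory (1965). Zhou (2026) uses convexity along residue classes to compute $(\min,+)$ convolutions.
- The proof of Lemma 3 combines the greedy solution of the multiple-choice knapsack relaxation (Kellerer et al., 2004), proximity and reordering arguments (Eisenbrand and Weismantel, 2020; Polak et al., 2021), and the almost divisors of Galil and Margalit (1991).
- Section 4 carries over to Fréchet problems the random splitting used in the knapsack algorithms of Bringmann and Cassis (2023) and He and Xu (2024).

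### 1.2 Outline and contributions

Section 2 arranges the recursion of Van Parys et al. (2016) on a binary tree. Sections 3 and 4 compress it in two ways. Both results hold in the full model $\mathcal M_{\mathcal H}$, including its unbounded end cells.

(i) Theorem 1, our main result, gives a deterministic exact linear program of size $d^{1+o(1)}b^4$ for every bounded loss. It improves on $\mathcal O(d^2b^2)$ for large $d$ whenever $d\ge b^{2+c}$ with $c>0$ fixed. The exponent of $d$ cannot be lowered by a program that contains the histograms as coefficients, since they consist of $db$ free parameters.

(ii) Theorem 2 gives randomized programs whose value never exceeds the Fréchet bound and equals it with probability at least $1-\varepsilon$. Their size is $\tilde{\mathcal O}(d^{3/2}b^2)$ for bounded losses, and $\tilde{\mathcal O}(Jdb^2)$ for nondecreasing step losses with $J$ jumps. Tail probabilities correspond to $J=1$.

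Section 5 treats the Value-at-Risk and the attainable distributions of the aggregate.

### Notation

We write $[d]=\{1,\dots,d\}$ and $\Omega=\{0,\dots,b\}^d$. The sum of the entries of a vector $x$ is $\Sigma x$, and $x_A$ is its restriction to the index set $A$. For univariate functions $f_i$ we put $f(x):=\sum_i f_i(x_i)$, summing over the coordinates of $x$. In Section 3, intervals of indices and arguments consist of integers. The *size* of a linear program is its total number of variables, constraints and nonzero coefficients. Constants in $\mathcal O(\cdot)$ are absolute, and $\tilde{\mathcal O}(\cdot)$ hides powers of $\log(db/\varepsilon)$.

## 2 Fréchet problems

### 2.1 Fréchet duality

Throughout, $\ell$ is a bounded Borel function. This also covers every nonnegative Borel loss with a finite Fréchet bound. Such a loss must be bounded on each sum $C_{1,x_1}+\dots+C_{d,x_d}$ of cells of positive probability, so it can be truncated without changing (P).

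The *type* $\tau(x)$ of an index vector $x$ is the set of those values in $\{0,b\}$ that occur among its entries. Put $o=\sum_i o_i$. For $\tau\subseteq\{0,b\}$, let $I_\tau(w)$ be the real interval $(o+(w-d)\Delta,\;o+w\Delta]$, extended to $-\infty$ if $0\in\tau$ and to $+\infty$ if $b\in\tau$. Then $\sum_i C_{i,x_i}=I_{\tau(x)}(\Sigma x)$ for $x\in\Omega$. Define

$$L_\tau(w):=\sup_{I_\tau(w)}\ell,\qquad L(x):=L_{\tau(x)}(\Sigma x).$$

Note that $L_\tau(w)$ is nondecreasing in $\tau$ under inclusion. As in Van Parys et al. (2016), we regard these interval suprema as given.

**Lemma 1 (Fréchet dual).** *The bound $F(\ell,\mathcal M_{\mathcal H})$ equals the maximum of $\mathbb E_\pi L$ over all couplings $\pi$ of $q_1,\dots,q_d$, and some maximizer $\pi^\star$ has at most $db+1$ atoms. Moreover,*

$$F(\ell,\mathcal M_{\mathcal H})=\min\Big\{\sum_{i,j}q_{i,j}f_i(j)\ \Big|\ f(x)\ge L(x)\quad\forall x\in\Omega\Big\}. \tag{D}$$

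*Proof.* Under any $\mathbb P\in\mathcal M_{\mathcal H}$, the cell indices form a coupling $\pi$, and $\int\ell(S_d)\,\mathrm d\mathbb P\le\mathbb E_\pi L$. Conversely, given $\pi$, place the mass $\pi(x)$ at a point of $\prod_i C_{i,x_i}$ where the loss is arbitrarily close to $L(x)$. The maximization over $\pi$ is a feasible and bounded linear program whose equality constraints have rank $db+1$. Take for $\pi^\star$ a basic optimal solution. The dual of this program is (D). □

### 2.2 Epi-additions on a tree

Split $[d]$ recursively, dividing each set $A$ with $|A|\ge2$ into parts $A',A''$ of sizes $\lceil|A|/2\rceil$ and $\lfloor|A|/2\rfloor$. For each node $A$ and each $\tau\subseteq\{0,b\}$ with $|\tau|\le|A|$, introduce variables $h_A^\tau(w)$, $0\le w\le|A|b$. The *tree program* minimizes $\sum_{i,j}q_{i,j}f_i(j)$ subject to

$$h^\tau_{\{i\}}(j)\le f_i(j)\quad\text{if }\tau\subseteq\{j\},\qquad\qquad h^\tau_{[d]}(w)\ge L_\tau(w), \tag{1}$$

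$$h_{A'}^{\tau'}(s)+h_{A''}^{\tau''}(t)\ \ge\ h_A^{\tau'\cup\tau''}(s+t)\qquad\text{if }\tau'\cap\tau''=\emptyset. \tag{2}$$

These constraints are imposed for all indices at which the variables exist. The size of the program is $\mathcal O(d^2b^2)$.

Put $\Lambda:=\sup\ell-\inf\ell$. To any $f_1,\dots,f_d$ we associate the functions

$$H_A^\tau(u):=\min\big\{f(x)+\Lambda\,|u-\Sigma x|\ \big|\ x\in\{0,\dots,b\}^A,\ \tau\subseteq\tau(x)\big\},\qquad u\in\mathbb Z. \tag{3}$$

They are finite because $|\tau|\le|A|$.

**Lemma 2 (Tree recursion).**

*(a) Let $x\in\Omega$. Suppose that $(f,h)$ satisfies (1), and satisfies (2) at $(s,t)=(\Sigma x_{A'},\Sigma x_{A''})$ for every internal node $A$. Then $f(x)\ge L(x)$.*

*(b) If $f$ is feasible in (D), then the functions $H_A^\tau$ satisfy (1), and they satisfy (2) for all $s,t\in\mathbb Z$.*

*In particular, the tree program has value $F(\ell,\mathcal M_{\mathcal H})$.*

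*Proof.* (a) For each element of $\tau(x)$, choose one coordinate taking that value and call it a witness. Let $\tau_A$ consist of the elements whose witness lies in $A$. Induction from the leaves gives $h_A^{\tau_A}(\Sigma x_A)\le f(x_A)$. At the root, (1) yields the claim.

(b) The leaf constraints are immediate. Inequality (2) follows by concatenating minimizers and using the triangle inequality. At the root, $\tau\subseteq\tau(x)$ implies

$$f(x)+\Lambda|w-\Sigma x|\ge L_\tau(\Sigma x)+\Lambda|w-\Sigma x|\ge L_\tau(w).\qquad\square$$

## 3 Fréchet inequalities with folded epi-additions

The quadratic size of the tree program comes from (2). By Lemma 2, we may replace (2) by any stronger system that the particular functions (3) still satisfy. These functions need not be convex. We first show that they nevertheless obey a supporting-line inequality at large distances along suitable residue classes. Put

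$$K:=\lceil b^2(5+3\log_2 b)\rceil .$$

**Lemma 3 (Convexity along residue classes).** *Let $H=H_A^\tau$ be as in (3), and let $U\subset\mathbb Z$ be a finite interval. To each nonempty interval $W\subseteq U$ one can assign numbers $\theta_W\in\mathbb R$ and $\delta_W\ge0$, and a set $G_W\subseteq[b]$ containing $1$, with the following properties. Write $\rho_W(D):=\theta_WD+\delta_W|D|$.*

*(a) If $W'\subseteq W$, then $\rho_{W'}\le\rho_W$ and $G_W\subseteq G_{W'}$.*

*(b) If $g\in G_W$ has no proper multiple in $G_W$, then for all $w\in W$ and $u\in U$ with $u\equiv w\pmod g$,*

$$H(u)\ \ge\ H(w)+\rho_W(u-w)-\delta_W\,(2|W|+6K). \tag{4}$$

*Proof.* Adjoin to $A$ further coordinates, $N$ with domain $\{0,1\}$ and $N$ with domain $\{-1,0\}$, all with cost $f_i(z)=\Lambda|z|$. For large $N$ and every $u\in U$, the value $H(u)$ is the minimum of $f(x)$ over the extended vectors with $\Sigma x=u$ and $\tau\subseteq\tau(x_A)$. Every coordinate has a domain of diameter at most $b$.

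*Step 1: the assignment.* List the maximal linear segments of the lower convex envelopes of all $f_i$ in order of their slopes $m_1\le m_2\le\cdots$. Let $y^0$ be the vector of left endpoints of the domains. Obtain $y^r$ from $y^{r-1}$ by advancing the relevant coordinate along the $r$-th segment. Then $1\le\Sigma y^r-\Sigma y^{r-1}\le b$, and each $f_i$ agrees with its envelope at $y_i^r$.

Let $r_-$ be the last index with $\Sigma y^{r_-}\le\min W-K$, and let $r_+$ be the first index with $\Sigma y^{r_+}\ge\max W+K$. Both exist for all $W\subseteq U$ when $N$ is large, and

$$\Sigma y^{r_+}-\Sigma y^{r_-}\le|W|+2K+2b\le|W|+3K. \tag{5}$$

Define $\theta_W$ and $\delta_W$ by $\theta_W-\delta_W=m_{r_-+1}$ and $\theta_W+\delta_W=m_{r_+}$. Put $V_i:=\{y_i^r\mid r_-\le r\le r_+\}$. Call the coordinate $i$ *$g$-bad* if $V_i$ meets more than one residue class modulo $g$, and set

$$G_W:=\{g\in[b]\mid\text{at most }3b\log_2 g\text{ coordinates are }g\text{-bad}\}.$$

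No coordinate is $1$-bad, so $1\in G_W$. Shrinking $W$ shrinks $[r_-,r_+]$, and hence also the slope interval and each $V_i$. This proves (a).

Now take $g,w,u$ as in (b). Let $(y,\vartheta)$ be either $(y^{r_-},\theta_W-\delta_W)$ or $(y^{r_+},\theta_W+\delta_W)$. In both cases $y_i$ minimizes $f_i(z)-\vartheta z$ for every $i$. Write $\tilde f(x):=f(x)-\vartheta\,\Sigma x$. We shall turn a minimizer for $H(u)$ into a vector with sum $w$, while controlling $\tilde f$.

*Step 2: resetting most coordinates.* Let $x$ attain $H(u)$. Protect at most two coordinates that witness $\tau\subseteq\tau(x_A)$. Any $g$ integers have a nonempty subfamily whose sum is divisible by $g$. Hence, as long as $x$ differs from $y$ in at least $g$ unprotected coordinates, some of them can be reset to their values in $y$ without changing $\Sigma x$ modulo $g$. Resetting does not increase $\tilde f$. We arrive at a vector $x'$ that differs from $y$ in fewer than $g$ unprotected coordinates and satisfies

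$$\Sigma x'\equiv w\pmod g,\qquad \tilde f(x')\le H(u)-\vartheta u. \tag{6}$$

Call a coordinate *frozen* if it is protected, is $g$-bad, or has $x_i'\ne y_i$. Call the others *free*. At most $b+1+3b\log_2 g$ coordinates are frozen.

*Step 3: approaching $w$.* For $r_-\le r\le r_+$, let $z^r$ agree with $x'$ on the frozen coordinates and with $y^r$ on the free ones. Then

$$|\Sigma z^r-\Sigma y^r|\le b\,(b+1+3b\log_2 b)\le K-3b^2.$$

Thus $\Sigma z^{r_-}\le w-3b^2$ and $\Sigma z^{r_+}\ge w+3b^2$. The sums $\Sigma z^r$ are nondecreasing with steps of at most $b$, so some $z=z^r$ satisfies $0\le w-\Sigma z<b$. Since $x'$ is one of $z^{r_-},z^{r_+}$ and no free coordinate is $g$-bad, $g$ divides $w-\Sigma z$.

The *moves* of a free coordinate $i$ are the nonzero elements of $V_i-z_i$. They are multiples of $g$ of absolute value at most $b$. Both $\Sigma z^{r_+}-\Sigma z$ and $\Sigma z-\Sigma z^{r_-}$ exceed $2b^2$. Therefore more than $2b$ free coordinates have a positive move, and more than $2b$ have a negative move.

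*Step 4: reaching $w$ exactly.* Start with $T=\{0\}$. While some unused free coordinate has a move $a$ with $(T+a)\cap(-b,b]\not\subseteq T$, add $(T+a)\cap(-b,b]$ to $T$ and mark that coordinate as used. At most $2b-1$ coordinates get used, and every element of $T$ is a sum of moves of distinct coordinates.

Let $Q$ be the set of moves of the free coordinates that remain unused. It contains elements of both signs, and

$$(T+a)\cap(-b,b]\subseteq T\qquad\text{for all }a\in Q. \tag{7}$$

The number $g^*:=\gcd Q$ is a multiple of $g$ and is at most $b$. Every $g^*$-bad coordinate is frozen or used, so there are at most

$$(b+1+3b\log_2 g)+(2b-1)=3b\log_2(2g)$$

of them. If $g^*\ge2g$, this would put $g^*$ in $G_W$, contrary to the choice of $g$. Hence $g^*=g$.

Because $Q$ contains both signs, every multiple of $g$ is a sum of elements of $Q$, with repetitions allowed. Represent $w-\Sigma z$ in this way and order the terms as follows. While terms of both signs remain, take a positive term if the current partial sum is at most zero, and a negative term otherwise. Once only one sign remains, the partial sums move monotonically to $w-\Sigma z$. All partial sums lie in $(-b,b]$, so (7) gives $w-\Sigma z\in T$.

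Consequently there is a vector $z^\star$ with $\Sigma z^\star=w$ that agrees with $x'$ on the frozen coordinates and has $z_i^\star\in V_i$ on the free ones.

*Step 5: the cost.* The protected coordinates were never changed, so $H(w)\le f(z^\star)$. On a free coordinate we have $x_i'=y_i$, and the segments between $y_i$ and $z_i^\star$ have slopes within $2\delta_W$ of $\vartheta$. By (5) and (6),

$$H(w)-\vartheta w\ \le\ \tilde f(z^\star)\ \le\ \tilde f(x')+2\delta_W\sum_{i\text{ free}}|z_i^\star-y_i|\ \le\ H(u)-\vartheta u+2\delta_W(|W|+3K).$$

This holds for both $\vartheta=\theta_W\pm\delta_W$, which proves (4). □

Lemma 3 suggests how to compress an epi-addition. We divide the possible sums into windows. Within a window we identify arguments that differ by a multiple of a large modulus, after a linear correction. The correct modulus depends on the unknown $f$, so we take a Minkowski sum over the candidates. By part (a), only chains of divisors have to be considered when this operation is repeated.

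Fix integers $k\ge1$ and $B\ge13$, and put $\omega_j:=KB^{k-j}$ for $0\le j\le k$. A *triple of level $j$* consists of real functions $\varphi$ on $[0,\omega_j)$, $\psi$ on $(-\omega_j,\omega_j)$, and $\eta$ on $[0,\omega_j)$. It is *valid* if

$$\varphi(s)+\psi(w-s)\ge\eta(w)\qquad\text{for all }s,w\in[0,\omega_j). \tag{8}$$

**Definition 1 (Folded epi-addition).** For $g\in[b]$, let $E_k(g)$ be the set of all valid triples of level $k$. For $j<k$, $c\in[0,B)$ and $g'\in[b]$, put

$$\omega:=\omega_{j+1},\qquad M:=g'\lceil12\omega/g'\rceil,$$

so that $12\omega\le M<13\omega$. Let $R_j(c,g')$ be the set of triples $(\varphi,\psi,\eta)$ of level $j$ for which there exist $\theta\in\mathbb R$ and $(\varphi_a,\psi_a,\eta_a)\in E_{j+1}(g')$, $a=0,\dots,12$, such that

$$\begin{aligned}
\varphi(a\omega+s+\kappa M)&\ge\varphi_a(s)+\theta\kappa M,\\
\psi((c-a)\omega+t+\kappa M)&\ge\psi_a(t)+\theta\kappa M,\\
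\eta(c\omega+w)&\le\eta_a(w).
\end{aligned}\tag{9}$$

Each inequality is imposed for every $a$ and for all integers $s,t,w,\kappa$ at which both of its sides are defined. Finally, set

$$E_j(g):=\bigcap_{c=0}^{B-1}\ \sum_{g'\in[b]:\ g\mid g'}R_j(c,g'),$$

where the sum is a Minkowski sum.

All these sets are polyhedral cones, and they depend only on $b$, $k$ and $B$.

**Lemma 4 (Properties of the folded epi-addition).**

*(a) Every triple in $E_j(g)$ is valid.*

*(b) Let $H$ be of the form (3), and let $H',H'':\mathbb Z\to\mathbb R$ satisfy $H'(s)+H''(t)\ge H(s+t)$ for all $s,t$. Then the restriction of $(H',H'',H)$ to the domains of level $0$ belongs to $E_0(1)$.*

*(c) The cone $E_0(1)$ is a projection of a linear system of size $\mathcal O\big(13^k\,b\,(1+\ln b)^{k-1}\,\omega_0\,(B+K)\big)$.*

*Proof.* (a) We use downward induction on $j$, the case $j=k$ being the definition. Take a triple in $R_j(c,g')$, an argument $\bar s\in[0,\omega_j)$, and a sum $\bar w=c\omega+w$ with $w\in[0,\omega)$. Since $M<13\omega$, we can write $\bar s=a\omega+s+\kappa M$ with $0\le a\le12$ and $s\in[0,\omega)$. Then $\bar w-\bar s=(c-a)\omega+(w-s)-\kappa M$. The linear corrections in (9) cancel, and

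$$\varphi(\bar s)+\psi(\bar w-\bar s)\ge\varphi_a(s)+\psi_a(w-s)\ge\eta_a(w)\ge\eta(\bar w).$$

The resulting inequality is homogeneous and linear in $(\varphi,\psi,\eta)$, so it persists under Minkowski sums. Intersecting over $c$ gives (8).

(b) Apply Lemma 3 with $U=[-\omega_0,2\omega_0]$. Let $W=[w_0,w_0+\omega_j)\subseteq[0,\omega_0)$ and $g\in G_W$. Call a triple of level $j$ *adapted to $(W,g)$* if $\eta=H(w_0+\cdot)$ and every pair of arguments $(s,t)$, with $u:=w_0+s+t$, satisfies at least one of

$$\varphi(s)+\psi(t)\ge H(u), \tag{10}$$

$$\varphi(s)+\psi(t)\ge H(w)+\rho_W(u-w)\quad\text{for all }w\in W\text{ with }w\equiv u\ (\mathrm{mod}\ g). \tag{11}$$

Here $u$ always lies in $U$. The given triple is adapted to $([0,\omega_0),1)$ through (10). It therefore suffices to show, by downward induction on $j$, that every triple adapted to $(W,g)$ lies in $E_j(g)$.

Let $j=k$. If $u\in W$, then either alternative gives $\varphi(s)+\psi(t)\ge H(u)$, on taking $w=u$ in (11). Thus the triple is valid.

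Let $j<k$ and fix $c$. Put $W':=[w_0+c\omega,\,w_0+(c+1)\omega)$. By Lemma 3(a) we have $g\in G_{W'}$. Let $g'$ be the largest multiple of $g$ in $G_{W'}$, so that $g'$ has no proper multiple there. Let $M$ be the corresponding modulus, and put $\theta:=\theta_{W'}$ and $\delta:=\delta_{W'}$. Define $\eta_a(w):=\eta(c\omega+w)$ and

$$\varphi_a(s):=\min_\kappa\{\varphi(a\omega+s+\kappa M)-\theta\kappa M\},\qquad
\psi_a(t):=\min_\kappa\{\psi((c-a)\omega+t+\kappa M)-\theta\kappa M\}.$$

The minima range over the finitely many $\kappa$ for which the argument lies in the domain. These include $\kappa=0$ because $B\ge13$. The inequalities (9) hold by construction. We claim that each $(\varphi_a,\psi_a,\eta_a)$ is adapted to $(W',g')$.

Fix $(s,t)$ and put $u':=w_0+c\omega+s+t$. Let $\bar s,\bar t$ be arguments of $\varphi,\psi$ that attain the two minima, and let $\kappa$ be the sum of the two minimizing integers. Then

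$$\varphi_a(s)+\psi_a(t)=\varphi(\bar s)+\psi(\bar t)-\theta\kappa M,\qquad u:=w_0+\bar s+\bar t=u'+\kappa M.$$

If $(\bar s,\bar t)$ satisfies (10) and $\kappa=0$, then $(s,t)$ satisfies (10) for the new triple.

In the remaining cases we verify (11). Take $w\in W'$ with $w\equiv u'\pmod{g'}$, and put $D:=u'-w$. Then $|D|<2\omega$. Moreover $u-w=D+\kappa M$ is divisible by $g'$, and hence by $g$.

- Suppose that $(\bar s,\bar t)$ satisfies (11). Since $\rho_W\ge\rho_{W'}$ and $|D+\kappa M|\ge|D|$,
$$\varphi_a(s)+\psi_a(t)\ge H(w)+\theta D+\delta|D+\kappa M|\ge H(w)+\rho_{W'}(D).$$
- Suppose that $(\bar s,\bar t)$ satisfies (10) and $\kappa\ne0$. Apply (4) to $(W',g')$. Since $2|W'|+6K\le8\omega$ and $|D+\kappa M|\ge10\omega$,
$$\varphi_a(s)+\psi_a(t)\ge H(w)+\theta D+\delta\,(|D+\kappa M|-8\omega)\ge H(w)+\rho_{W'}(D).$$

This proves the claim. By induction the new triples lie in $E_{j+1}(g')$, so $(\varphi,\psi,\eta)\in R_j(c,g')$. The other cones in the Minkowski sum contain zero, and $c$ was arbitrary. Hence $(\varphi,\psi,\eta)\in E_j(g)$.

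(c) Let $n_m$ be the number of chains $g_1\mid g_2\mid\dots\mid g_m$ in $[b]$. Passing to successive quotients shows that $n_m$ counts the $m$-tuples of positive integers with product at most $b$. Therefore

$$n_m\le b\Big(\sum_{i\le b}\frac1i\Big)^{m-1}\le b\,(1+\ln b)^{m-1}.$$

Unfolding Definition 1 produces $13^jB^{j+1}n_{j+1}$ cones $R_j$ for each $j<k$, and $(13B)^kn_k$ cones $E_k$. Since $M>2\omega$, each argument of $\varphi$ or $\psi$ occurs at most once in (9) for a given $a$. Thus each $R_j$ contributes size $\mathcal O(\omega_j)$, including its share of the equations for the Minkowski sum and excluding the cones of later levels. Each $E_k$ contributes $\mathcal O(K^2)$. As $B^j\omega_j=\omega_0$, the total is $\mathcal O(13^kn_k\,\omega_0(B+K))$. □

We can now insert the folded epi-additions into the tree.

**Theorem 1.** *Let $\ell$ be a bounded Borel loss. For every integer $k\ge1$, the Fréchet bound $F(\ell,\mathcal M_{\mathcal H})$ is the value of an explicit linear program of size*

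$$\mathcal O\Big(\big(14(1+\ln b)\big)^k\;d\,b^2\,\big(d^{1/k}+b^2\big)\log d\Big). \tag{12}$$

*For $d\ge3$ there is, in particular, an exact program of size*

$$d\,b^4\exp\Big(\mathcal O\big(\sqrt{\log d\,\log\log d}\,\big)\Big)=d^{1+o(1)}\,b^4,$$

*uniformly in $b$. The histograms enter only the objective, and the loss enters only the right-hand side.*

*Proof.* Consider an internal node $A$ of the tree program, and put $n=|A|$. If $nb+1\le13^kK$, keep its inequalities (2). They have size $\mathcal O(13^kKnb)$.

Otherwise put $B:=\lceil((nb+1)/K)^{1/k}\rceil$. Then

$$13\le B\le2n^{1/k},\qquad nb+1\le\omega_0\le(14/13)^k(nb+1).$$

For each of the at most nine pairs $(\tau',\tau'')$, replace (2) by the requirement that $(h_{A'}^{\tau'},h_{A''}^{\tau''},h_A^{\tau'\cup\tau''})$ extend to a triple in $E_0(1)$.

By Lemma 4(a), the new requirement implies (2). Hence, by Lemma 2(a), every $f$ that is feasible in the new program is feasible in (D). Conversely, if $f$ is feasible in (D), then Lemmas 2(b) and 4(b) show that the functions (3) complete it to a feasible point. The value is therefore $F(\ell,\mathcal M_{\mathcal H})$.

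By Lemma 4(c) and $K=\mathcal O(b^2(1+\ln b))$, the node contributes size

$$\mathcal O\big((14(1+\ln b))^k\,n\,b^2\,(n^{1/k}+b^2)\big)$$

in either case. The cardinalities of all nodes sum to $\mathcal O(d\log d)$, which gives (12).

For the second bound, if $b^2\ge d$, the unmodified tree program has size $\mathcal O(d^2b^2)=\mathcal O(db^4)$. If $b^2<d$, use $\ln b\le\ln d$ and take $k=\lceil\sqrt{\ln d/\ln\ln d}\,\rceil$ in (12). □

The divisibility in Definition 1 keeps the exponent of $b$ fixed. Choosing a modulus independently at each level would cost a factor $b^k$, whereas chains of divisors cost at most $b(1+\ln b)^{k-1}$.

## 4 Fréchet inequalities with banded epi-additions

Theorem 1 is designed for many risks and comparatively coarse histograms. For finer histograms we keep the factor $b^2$ by discarding most of the inequalities (2). The random splitting of Bringmann and Cassis (2023) and He and Xu (2024) preserves one optimal knapsack solution with high probability. It applies here because, by Lemma 1, only $db+1$ scenarios have to be preserved.

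Fix $\varepsilon\in(0,1)$ and put $\lambda:=\ln(4d(db+1)/\varepsilon)$. Assign the risks to the leaves of the tree by a uniformly random permutation. We use the inequality of Hoeffding (1963, Theorem 2 and Section 6): if $Y$ is the sum of $m$ draws without replacement from a finite population in $[0,b]$, then

$$\Pr(|Y-\mathbb EY|\ge t)\le2\exp\big(-2t^2/(mb^2)\big)\qquad\text{for }t>0. \tag{13}$$

**Definition 2 (Banded programs).** The *banded program* is the tree program with (2) imposed only when

$$\Big|s-\frac{|A'|}{|A|}(s+t)\Big|\le b\sqrt{|A|\lambda}. \tag{14}$$

Suppose next that $\ell$ is nondecreasing and takes at most $J+1$ values, where $J\ge1$. Let $\Gamma$ consist of $0$ and those $r\in[db]$ with $\ell(o+r\Delta)>\ell(o+(r-1)\Delta)$. Then $|\Gamma|\le J+1$. The *step program* has the same objective, uses only the type $\tau=\emptyset$, and has the following constraints:

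- Each $f_i$ is nondecreasing, $h_{\{i\}}\le f_i$, and $f_i(b)+\sum_{i'\ne i}f_{i'}(0)\ge\sup\ell$. A single auxiliary variable represents $\sum_i f_i(0)$.
- The root satisfies $h_{[d]}(r)\ge\ell(o+r\Delta)$ for all $r\in\Gamma$.
- Inequality (2) is imposed when, for some $r\in\Gamma$,

$$\Big|s-\frac{r|A'|}{d}\Big|\le b\sqrt{|A'|\lambda}\quad\text{and}\quad\Big|t-\frac{r|A''|}{d}\Big|\le b\sqrt{|A''|\lambda}. \tag{15}$$

**Theorem 2.** *Fix the histograms and a bounded Borel loss $\ell$ before drawing the permutation.*

*(a) The banded program has size $\mathcal O(d^{3/2}b^2\sqrt\lambda)$.*

*(b) If $\ell$ is nondecreasing with at most $J+1$ values, the step program has size $\mathcal O(Jdb^2\lambda\log d)$.*

*In each case the value is always at most $F(\ell,\mathcal M_{\mathcal H})$, and it equals $F(\ell,\mathcal M_{\mathcal H})$ with probability at least $1-\varepsilon$.*

*Proof.* Fix $\pi^\star$ as in Lemma 1. The objective equals $\mathbb E_{\pi^\star}f$. It is therefore at least $F(\ell,\mathcal M_{\mathcal H})$ whenever $f(x)\ge L(x)$ at all atoms $x$ of $\pi^\star$.

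(a) A node of cardinality $n$ retains $\mathcal O(nb\cdot b\sqrt{n\lambda})$ inequalities. The sum over the levels of the tree is geometric, which gives the stated size. The program relaxes the tree program, so its value is at most the Fréchet bound.

Conditionally on the set $A$, the set $A'$ is a uniformly random subset of prescribed cardinality. By (13), for a fixed atom $x$ the pair $(\Sigma x_{A'},\Sigma x_{A''})$ violates (14) with probability at most $2e^{-\lambda}$. There are fewer than $2d$ nodes and at most $db+1$ atoms. With probability at least $1-\varepsilon$ no violation occurs. In that event, Lemma 2(a) shows that every feasible point satisfies $f(x)\ge L(x)$ at every atom.

(b) A node of cardinality $n$ retains $\mathcal O(Jnb^2\lambda)$ inequalities, which gives the stated size.

Here $L(x)=\sup\ell$ if some $x_i=b$, and $L(x)=\ell(o+\Delta\Sigma x)$ otherwise. In particular, $L$ is nondecreasing in $x$. Take an optimal solution of (D) and replace $f_i(j)$ by $\min_{j'\ge j}f_i(j')$. This preserves feasibility, does not increase the objective, and makes each $f_i$ nondecreasing. Together with the functions $H_A^\emptyset$, the result is feasible in the step program by Lemma 2(b). Thus the value is at most the Fréchet bound.

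For the reverse inequality, let $x$ be an atom. If some $x_i=b$, the first group of constraints gives $f(x)\ge\sup\ell=L(x)$. Otherwise let $r$ be the largest element of $\Gamma$ not exceeding $\Sigma x$. Independently of the permutation, fix $x'\in\Omega$ with $x'\le x$ and $\Sigma x'=r$.

Each node is a uniformly random subset of $[d]$ of prescribed cardinality. By (13) and a union bound, with probability at least $1-\varepsilon$ all these vectors $x'$ satisfy

$$\Big|\Sigma x'_A-\frac{r|A|}{d}\Big|\le b\sqrt{|A|\lambda}$$

at all nodes $A$. Their partial sums then satisfy (15). Adding the corresponding inequalities along the tree yields

$$f(x)\ge f(x')\ge h_{[d]}(r)\ge\ell(o+r\Delta)=L(x).\qquad\square$$

## 5 Extensions

### 5.1 The VaR Fréchet problem

The worst-case Value-at-Risk at tail level $\alpha$ is

$$\inf\{\beta\mid F(\mathbb 1_{\ge\beta},\mathcal M_{\mathcal H})\le\alpha\},$$

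see Van Parys et al. (2016, Section 5.1). The bound in braces is nonincreasing in $\beta$. It depends only on $r=\lceil(\beta-o)/\Delta\rceil$, and it is constant on each of the ranges $r\le0$ and $r\ge db$. Bisection therefore needs $\mathcal O(\log(db))$ evaluations. Dividing $\varepsilon$ among them, Theorem 2(b) gives the exact worst-case Value-at-Risk with probability at least $1-\varepsilon$, using programs of total size $\tilde{\mathcal O}(db^2)$.

### 5.2 Attainable distributions of the aggregate

The constraint matrix in Theorem 1 depends on neither the loss nor the histograms. For integer-valued risks it therefore describes the whole aggregation problem at once.

**Corollary 1.** *Let $\Pi$ be the set of all $(q_1,\dots,q_d,\nu)$ for which some random vector in $\{0,\dots,b\}^d$ has marginals $q_i$ and a sum with distribution $\nu$. Then $\Pi$ is a projection of a linear system of size $d^{1+o(1)}b^4$.*

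*Proof.* Carry out the construction of Theorem 1 with the single type $\tau=\emptyset$, and treat $L=L_\emptyset$ as a vector of variables. The same proof, with $\Lambda=\max L-\min L$, shows that the resulting homogeneous system projects onto

$$\mathcal C=\{(f,L)\mid f(x)\ge L(\Sigma x)\quad\forall x\in\Omega\}.$$

The system itself does not involve $\Lambda$. Write it as $\mathcal C=\{v\mid\exists y:\ P_1v+P_2y\ge0\}$. By Farkas' lemma, the dual cone is

$$\mathcal C^*=\{P_1^\top z\mid z\ge0,\ P_2^\top z=0\},$$

a description of the same order of size. On the other hand, $\mathcal C^*$ is generated by the vectors $(e_{x_1},\dots,e_{x_d},-e_{\Sigma x})$, $x\in\Omega$, where $e_j$ denotes a unit vector. Hence $(q,\nu)\in\Pi$ exactly when $(q,-\nu)\in\mathcal C^*$ and $\Sigma\nu=1$. □

For such risks, linear confidence bands on the marginals and linear information about the aggregate can be appended to this system without losing exactness.

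## 6 Conclusion

For histograms with a common bin width and a bounded loss, the sharp Fréchet bound has an exact linear formulation whose size is almost linear in the number of risks and polynomial in the number of bins. Randomization gives a quadratic dependence on the number of bins, together with an almost linear dependence on the number of risks for tail probabilities.

These results concern the size of the formulations. The constants in Theorem 1 are large, and we have made no numerical comparison. We do not know whether size $d^{1+o(1)}b^2$ can be achieved for all bounded losses.
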